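# Stabilization with Non-Positive Hermitian Kernels Can Lose a Full Order at Every Choice of Nodes

Claude

*Autonomous unpublished manuscript*

*Indefinite Kernels, Reproducing Kernel Kreĭn Space, Optimal Nodes, Lower Bounds, Spectral Flow*

## Abstract

With an indefinite kernel, interpolation and spline smoothing return a stationary point in a Reproducing Kernel Kreĭn Space (RKKS) instead of a minimizer. We determine what this costs when the nodes and regularization parameters are chosen as well as possible before the labels are seen. The error is measured in $L^2$, over the unit ball given by the spectral decomposition of the kernel.

For complex Hermitian kernels with eigenvalues $|\sigma_j|\le j^{-2s}$, $s>1/2$, the worst-case error with $m$ nodes has exact order $\min(1,m^{1-s})$. For positive kernels it is $m^{-s}$. For each $s$, one explicit kernel on the circle gives the lower bound for all $m$. If $s<1$, no sequence of nodes and parameters converges on the whole RKKS of this kernel. Truncated spectral factorization on suitably weighted nodes retains the order $m^{-s}$.

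For real scalar kernels we prove a worst-case loss of at least $\sqrt m$ in interpolation. We also give a real kernel for which no sequence of nodes and parameters converges strongly on the whole space. The exact exponent in the real case remains open.

## 1. Why Optimize the Nodes?

Ong et al. (2004) carried two parts of kernel learning over to Kreĭn spaces: a Rademacher bound for the unit ball, and a representer theorem for stationary points. The latter leads to the system $(K+\lambda I)\alpha=y$. They noticed that this system can be singular, and proposed truncated spectral factorization (TSF) and iterative methods in its place.

A singular matrix looks like an accident which one could avoid by moving the nodes or changing $\lambda$. We therefore give the method its best chance. It may place its $m$ nodes anywhere and use a separate real parameter at each of them, and it receives exact labels. How well can it recover the ball for which the Rademacher bound holds? For kernels with $|\sigma_j|\le j^{-2s}$, and choices made before seeing the labels, we show the following.

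- Some complex Hermitian kernels force an error of order at least $\min(1,m^{1-s})$ for every choice. The obstruction is an integer which the nodes and parameters cannot change.
- This is the worst that can happen, since every kernel in the class has interpolation nodes with an error of at most this order.
- Nodes that converge in $L^2$ on the whole RKKS exist for every Hermitian kernel in the class if and only if $s\ge1$. Below this threshold we obtain an analogue of the divergence theorem of Faber (1914).
- Weighted TSF attains $m^{-s}$, so the loss comes from stabilization and not from the span of the kernel sections.

For positive kernels, the rate $m^{-s}$ follows from the sharp sampling bound of Dolbeault et al. (2023). For indefinite kernels, statistical rates are known for constrained minimization (Liu et al., 2021) and coefficient regularization (Guo & Shi, 2019). Da Costa et al. (2024) ask whether stabilized problems behave like their Hilbertian counterparts.

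The closest negative observations we know are the instability of the indefinite Nyström method (Nakatsukasa & Park, 2023; Chen et al., 2026) and the classical degeneracy of even-degree spline interpolation at the knots (Ahlberg et al., 1967). Our example contains the latter as a special case. To our knowledge, the lower bound over all nodes and parameters and the matching bound over all kernels are new.

Section 2 fixes the setting. Sections 3 and 4 prove the lower and upper bounds, and Section 5 treats real kernels.

## 2. Stabilization in Kreĭn Spaces

The source of the difficulty is visible in two dimensions.

**Example 1 (Nearly neutral lines)** *Equip the plane with the form $xx'-tt'$. The orthogonal projection onto the line through $(1,1-\varepsilon)$ has Euclidean norm of order $1/\varepsilon$.*

In the plane one can choose a better line. With a kernel, the only subspaces available are spans of sections $k(\cdot,x_i)$.

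### 2.1. Kernels

Let $(\mathcal X,\mu)$ be a probability space, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. Scalars are real or complex. We consider kernels

$$k(x,y)=\sum_j\sigma_j\phi_j(x)\overline{\phi_j(y)},$$

where the $\phi_j$ are orthonormal and the $\sigma_j$ are real, nonzero and ordered by decreasing modulus. We assume that $M=\sum_j|\sigma_j|$ is finite, and that $\sum_j|\sigma_j||\phi_j(x)|^2$ is finite for every $x$.

**Definition 1 (Spectral RKKS)** *The space $\mathcal K$ consists of the functions $f=\sum_jf_j\phi_j$ with*

$$\|f\|^2:=\sum_j|f_j|^2/|\sigma_j|<\infty .$$

*Its indefinite inner product is $\langle f,g\rangle_{\mathcal K}=\sum_jf_j\overline{g_j}/\sigma_j$.*

The norm $\|\cdot\|$ defines the strong topology. It is the norm of the Hilbert space whose kernel $\bar k$ is obtained by replacing $\sigma_j$ with $|\sigma_j|$. The Rademacher bound of Ong et al. (2004, Proposition 10) for its unit ball is $M^{1/2}$. Since $M$ is the trace norm of the integral operator, no other positive decomposition gives a smaller constant in that bound.

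### 2.2. Designs

**Definition 2 (Design)** *A design consists of finitely many nodes $x_i$ and a real matrix $\Lambda=\operatorname{diag}(\lambda_i)$ such that $K+\Lambda$ is invertible, where $K_{il}=k(x_i,x_l)$. Its estimator and error are*

$$Af=\sum_i\alpha_ik(\cdot,x_i),\qquad (K+\Lambda)\alpha=(f(x_i))_i,\qquad e(A)=\sup_{\|f\|\le1}\|f-Af\|_2 .$$

Nodes may repeat, and the empty design has $A=0$. If $\Lambda=0$, then $Af$ is the interpolant, that is, the Kreĭn-orthogonal projection of $f$ onto the span of the sections. If $\Lambda$ is invertible, $Af$ is the stationary point of

$$g\mapsto\sum_i\lambda_i^{-1}|g(x_i)-f(x_i)|^2+\langle g,g\rangle_{\mathcal K}.$$

Equal $\lambda_i$ give the spline smoothing problem of Ong et al. (2004, Section 4.2).

A lower bound on $e(A)$ for all designs applies to each realization of random nodes. It also bounds the root mean square error under centered label noise, which only adds a variance term. Throughout, $C$ denotes a positive constant that depends at most on $s$ and may change from line to line.

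## 3. A Lower Bound for All Designs

Let $\mathcal X=\mathbb R/2\pi\mathbb Z$ with the uniform measure, and let $\chi_n(x)=e^{\mathrm inx}$. For $s>1/2$ put $p=2s$ and

$$k_s(x,y)=\sum_{n\in\mathbb Z}\frac{\chi_n(x-y)}{d_n},\qquad d_n=d(n),\qquad d(\xi)=\operatorname{sign}(\xi+\tfrac12)\,|\xi+\tfrac12|^{p}. \tag{1}$$

Then $\mathcal K$ is the Sobolev space $H^s$ with an indefinite inner product. When $p$ is an odd integer, the sections are, up to a phase factor, splines of even degree $p-1$. In this section, subscripts on $f$, $\psi$ and $w$ denote Fourier coefficients.

### 3.1. An Inertia Count

Shifting all frequencies by one changes the sign of exactly one Fourier coefficient of $k_s$. Yet it leaves the inertia of $K+\Lambda$ unchanged, so a compensating crossing must occur along the way. This idea is borrowed from spectral flow (Atiyah et al., 1976), flux insertion (Laughlin, 1981) and fermion doubling (Nielsen & Ninomiya, 1981).

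Write $d_n(t)=(1-t)d_n+td_{n+1}$ for $0\le t\le1$.

**Lemma 3 (Crossing)** *For every design for $k_s$ there are nonzero $f,\psi\in\mathcal K$ with $f-Af=\psi$ and*

$$|f_n|\le C\,\frac{|\psi_n|}{1+|n|}\qquad(n\in\mathbb Z). \tag{2}$$

*Moreover, for some $t\in[0,1]$ and some vector $c$,*

$$d_n(t)\psi_n=\sum_ic_i\overline{\chi_n(x_i)}\quad\text{for all }n,\qquad \psi(x_i)=-\lambda_ic_i\quad\text{for all }i. \tag{3}$$

**Proof** For $n\ne-1$, the numbers $d_n$ and $d_{n+1}$ have the same sign, so $|d_n(t)|\ge(1+|n|)^p/C$. Also $d_{-1}(0)<0<d_{-1}(1)$. Let $v_n=(\chi_n(x_i))_i$, and consider the continuous family of Hermitian matrices

$$B_t=\begin{pmatrix}\Lambda+\sum_{n\ne-1}v_nv_n^*/d_n(t)&v_{-1}\\ v_{-1}^*&-d_{-1}(t)\end{pmatrix}.$$

For $t\in\{0,1\}$, eliminating with the last diagonal entry shows that $B_t$ is congruent to

$$(K_t+\Lambda)\oplus(-d_{-1}(t)),\qquad K_t=\sum_nv_nv_n^*/d_n(t).$$

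We have $K_0=K$. The unitary matrix $U=\operatorname{diag}(\chi_1(x_i))$ commutes with $\Lambda$ and satisfies $Uv_n=v_{n+1}$. Hence

$$K_1+\Lambda=U^*(K+\Lambda)U .$$

Thus $B_0$ and $B_1$ are invertible and have different inertia. Some $B_t$ therefore has a null vector $(c,z)\ne0$.

Set $\psi_{-1}=z$ and $\psi_n=v_n^*c/d_n(t)$ for $n\neq-1$. Since $\psi_n=O(|n|^{-p})$, the series for $\psi$ converges absolutely and $\psi\in\mathcal K$. The two block rows of $B_t$ give (3). Define

$$f=\psi-\sum_ic_ik_s(\cdot,x_i).$$

Its vector of values at the nodes is $-(K+\Lambda)c$. So $Af=-\sum_ic_ik_s(\cdot,x_i)$ and $f-Af=\psi$. By (3),

$$f_n=\Big(1-\frac{d_n(t)}{d_n}\Big)\psi_n=t\Big(1-\frac{d_{n+1}}{d_n}\Big)\psi_n,$$

which gives (2).

If $\psi=0$, then $z=0$ and $f=0$. This forces $(K+\Lambda)c=0$ and hence $c=0$, a contradiction. So $\psi\ne0$, and then $f\ne0$ as well. ■

### 3.2. The Frequency of the Error

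By (2), the error is rougher than the target by a full derivative. A design might still hide this error at very high frequencies by clustering its nodes. The next lemma excludes this without any separation assumption. It relies on the $\lambda_i$ being real.

**Lemma 4 (Bernstein inequality)** *Let $s>1$ and $m\ge1$. If $\psi$ satisfies (3) with at most $m$ nodes, then*

$$\sum_n(1+|n|/m)^{2s-1}|\psi_n|^2\le C\|\psi\|_2^2 .$$

**Proof** Put $\xi_n=n/m$, $\omega(\xi)=(1+\xi^2)^{1/2}$ and $r=(p-1)/2$. Define

$$|\psi|_\beta^2=\sum_n\omega(\xi_n)^{2\beta}|\psi_n|^2,\qquad a(\xi)=m^{-p}\big[(1-t)d(m\xi)+t\,d(m\xi+1)\big].$$

We must show $|\psi|_r\le C|\psi|_0$. The left side is finite because $\psi_n=O(|n|^{-p})$.

The function $a$ is a convex combination of the signed $p$-th powers of $\xi+\frac1{2m}$ and $\xi+\frac3{2m}$. As $p>2$, it is twice continuously differentiable. Uniformly in $m$ and $t$,

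$$|a^{(j)}|\le C\omega^{p-j}\ \ (j=0,1,2),\qquad a'\ge0,\qquad \omega^p\le C(1+|a|),\qquad \omega^{p-1}\le C(1+a'). \tag{4}$$

*Step 1: a cutoff.* Let $\Omega$ be the set of points at distance greater than $1/m$ from every node. Then $\mu(\Omega)\ge1-1/\pi>1/2$. Fix a smooth probability density $\rho$ supported in $[-1,1]$, and put

$$w(x)=\int 1_\Omega(x-y/m)\rho(y)\,dy .$$

This function is smooth, takes values in $[0,1]$ and vanishes at the nodes. Its coefficients are $w_j=b_j\hat\rho(j/m)$, where the $b_j$ are those of $1_\Omega$. In particular $w_0>1/2$.

We claim that if $G(u,\xi)$ is continuously differentiable in $u$ and

$$|G(u,\xi)|+|\partial_uG(u,\xi)|\le C\,\omega(u-\xi)^C, \tag{5}$$

then the matrix $\big(w_{l-n}G(\xi_l,\xi_n)\big)_{l,n}$ has norm at most $C$ on $\ell^2(\mathbb Z)$.

Since $\hat\rho$ is a Schwartz function, the functions $F_n(u)=\hat\rho(u-\xi_n)G(u,\xi_n)$ are uniformly bounded in $H^1(\mathbb R)$. Evaluation at $\xi_l$ is represented in that space by a vector $\kappa_l$ of norm at most 1. The matrix entries are therefore $b_{l-n}(F_n,\kappa_l)_{H^1}$. The matrix $(b_{l-n})$ represents multiplication by $1_\Omega$, so it is a contraction, also on $H^1$-valued sequences. Applying it to $(y_nF_n)_n$ and pairing with $(y'_l\kappa_l)_l$, for $y,y'\in\ell^2$, proves the claim. This is Schur's classical multiplier argument.

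*Step 2: regularity away from the nodes.* By (3), for every $l$,

$$\sum_nw_{l-n}a(\xi_n)\psi_n=m^{-p}\sum_ic_i\overline{\chi_l(x_i)}\,w(x_i)=0 .$$

It follows that

$$a(\xi_l)(w\psi)_l=\sum_nw_{l-n}\big(a(\xi_l)-a(\xi_n)\big)\psi_n .$$

The function

$$G(u,\xi)=\big(a(u)-a(\xi)\big)\,\omega(u)^{r-p}\omega(\xi)^{1-r}$$

satisfies (5). This follows from (4), the mean value theorem and Peetre's inequality $\omega(u)^\beta\le C\omega(\xi)^\beta\omega(u-\xi)^{|\beta|}$. Step 1 now bounds the $\ell^2$ norm of $\omega(\xi_l)^{r-p}a(\xi_l)(w\psi)_l$ by $C|\psi|_{r-1}$. Since $\omega^r\le C(1+\omega^{r-p}|a|)$ and $|w\psi|_0\le|\psi|_0$, we obtain

$$|w\psi|_r\le C\big(|\psi|_{r-1}+|\psi|_0\big). \tag{6}$$

*Step 3: a conservation law.* For each integer $j$, (3) gives

$$\sum_na(\xi_n)\psi_n\overline{\psi_{n+j}}=m^{-p}\sum_i\chi_j(x_i)\,c_i\overline{\psi(x_i)},$$

$$\sum_na(\xi_{n+j})\psi_n\overline{\psi_{n+j}}=m^{-p}\sum_i\chi_j(x_i)\,\overline{c_i}\,\psi(x_i).$$

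The right sides agree, because $c_i\overline{\psi(x_i)}=-\lambda_i|c_i|^2$ is real. Let $q(u,\xi)=\int_0^1a'(\xi+\theta(u-\xi))\,d\theta$ be the divided difference of $a$. Subtracting the two identities gives

$$\sum_nq(\xi_{n+j},\xi_n)\psi_n\overline{\psi_{n+j}}=0\qquad(j\ne0).$$

Multiply by $w_j$, sum over $j\neq0$ and add the term $j=0$:

$$w_0\sum_na'(\xi_n)|\psi_n|^2=\sum_{l,n}w_{l-n}\,q(\xi_l,\xi_n)\,\psi_n\overline{\psi_l}. \tag{7}$$

The double sum converges absolutely, since $w_j$ decays rapidly and $|\psi|_r<\infty$.

Split $q(\xi_l,\xi_n)$ into $a'(\xi_l)$ and a remainder. The first part contributes $\sum_la'(\xi_l)(w\psi)_l\overline{\psi_l}$, whose modulus is at most $C|w\psi|_r|\psi|_r$. For the remainder, the bound on $a''$ and the identity $p-2=2r-1$ show that

$$G(u,\xi)=\big(q(u,\xi)-a'(u)\big)\,\omega(u)^{-r}\omega(\xi)^{1-r}$$

satisfies (5). So the remainder contributes at most $C|\psi|_{r-1}|\psi|_r$.

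Combining (4), (6), (7) and $w_0>1/2$ gives

$$|\psi|_r^2\le C|\psi|_r\big(|\psi|_{r-1}+|\psi|_0\big).$$

For every $\varepsilon>0$ we have $|\psi|_{r-1}\le\varepsilon|\psi|_r+C_\varepsilon|\psi|_0$. Choosing $\varepsilon$ small finishes the proof. ■

### 3.3. The Lower Bound

**Theorem 5** *Let $s>1/2$ and $m\ge1$. Every design for $k_s$ with at most $m$ nodes satisfies*

$$e(A)\ge C^{-1}\min(1,m^{1-s}).$$

*If $s<1$, then for every sequence of designs there is an $f\in\mathcal K$ whose estimates do not converge to $f$ in $L^2$.*

**Proof** Take $f$ and $\psi$ from Lemma 3. By (2),

$$\|f\|^2=\sum_n|d_n||f_n|^2\le C\sum_n(1+|n|)^{2s-2}|\psi_n|^2 .$$

For $s\le1$ this is at most $C\|\psi\|_2^2$. For $s>1$ it is at most $Cm^{2s-2}\|\psi\|_2^2$ by Lemma 4. The first claim follows from $e(A)\ge\|\psi\|_2/\|f\|$.

Inequality (2) also gives $\|f-Af\|_2\ge\|f\|_{H^1}/C$. For $s<1$, the unit ball of $H^1$ is compact in $\mathcal K$. A sequence of estimators converging for every $f\in\mathcal K$ would be uniformly bounded, by the Banach–Steinhaus theorem. It would then converge uniformly on this compact set, a contradiction. ■

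## 4. Matching Upper Bounds

We return to an arbitrary kernel of Section 2. Adjoints and the bracket $(\cdot,\cdot)$ now refer to the Hilbert norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Define $J\phi_j=\operatorname{sign}(\sigma_j)\phi_j$ and $Q\phi_j=|\sigma_j|\phi_j$. Then $k(\cdot,x)=J\bar k(\cdot,x)$ and $(Qf,f)=\|f\|_2^2$.

Fix an integer $n\ge1$ and a number $\tau>0$ with $n\tau\ge\sum_{j>n}|\sigma_j|$. Put

$$[f]^2=\|f\|_2^2+\tau\|f\|^2,\qquad \eta(f)=\tau\|(Q+\tau)^{-1/2}f\| .$$

Note that $[Jf]=[f]$ and $\eta(f)\le\sqrt\tau\|f\|$. For fixed $f$, dominated convergence gives $\eta(f)/\sqrt\tau\to0$ as $\tau\to0$.

### 4.1. Selecting the Nodes

We select in two stages. The first follows the sampling and sparsification strategy used in the positive case (Dolbeault et al., 2023).

**Lemma 6** *There are $N\le C_0n$ points $z_i$ and weights $\theta_i>0$, with $C_0$ absolute, such that $Tf=(\theta_if(z_i))_i$ satisfies*

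$$\tfrac12[f]^2\le|Tf|^2+\tau\|f\|^2\le\tfrac32[f]^2\qquad(f\in\mathcal K). \tag{8}$$

**Proof** We use the following result of Cohen et al. (2016, Section 4). Let $S=\sum_iy_iy_i^*$ for finitely many real vectors $y_i$, and let $0<\varepsilon<1/2$. There are weights $\pi_i\ge0$, of which $O(n/\varepsilon^2)$ are nonzero, such that

$$\Big\|\sum_i\pi_iy_iy_i^*-S\Big\|\le\varepsilon\big(\|S\|+\operatorname{tr}S/n\big).$$

For complex vectors the same holds with $2\operatorname{tr}S$. To see this, apply the real result to the vectors $y_i,\mathrm iy_i$ and average the resulting quadratic form at $f$ and $\mathrm if$.

Let $v(x)=(Q+\tau)^{-1/2}\bar k(\cdot,x)$. The mean of $v(x)v(x)^*$ is $Q(Q+\tau)^{-1}$, which has norm at most 1 and trace at most $2n$. By the law of large numbers in the Hilbert–Schmidt class, some empirical mean $S$ lies within $1/4$ of it and has trace at most $4n$. Sparsifying with $\varepsilon=1/40$ gives

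$$\Big\|\sum_i\theta_i^2v(z_i)v(z_i)^*-Q(Q+\tau)^{-1}\Big\|\le\tfrac12 .$$

Evaluating this quadratic form at $(Q+\tau)^{1/2}f$ gives (8). ■

The second stage is the maximum volume argument of Mehrmann and Poloni (2012), which we recall.

**Lemma 7** *Let $H$ be a Hermitian $N\times N$ matrix. There is an index set $I$, possibly empty, with complement $I'$, such that $H_{II}$ is invertible and, for all $\gamma$,*

$$|\gamma|^2+|H\gamma|^2\le(1+2N^2)\big(|(H\gamma)_I|^2+|\gamma_{I'}|^2\big).$$

**Proof** Choose $I$ to maximize $|\det H_{II}|$, where the empty determinant is 1. The Hermitian matrix

$$P=\begin{pmatrix}-H_{II}^{-1}&H_{II}^{-1}H_{II'}\\ H_{I'I}H_{II}^{-1}&H_{I'I'}-H_{I'I}H_{II}^{-1}H_{II'}\end{pmatrix}$$

maps $((H\gamma)_I,\gamma_{I'})$ to $(-\gamma_I,(H\gamma)_{I'})$. Tucker's principal pivot identity (see Tsatsomeros, 2000) states that, for every index set $Z$,

$$|\det P_{ZZ}|=|\det H_{I\triangle Z,\,I\triangle Z}|\,/\,|\det H_{II}| .$$

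By the choice of $I$ this is at most 1. Singletons give $|P_{ii}|\le1$, and pairs then give $|P_{il}|^2\le2$. Hence $\|P\|^2\le2N^2$. ■

### 4.2. Interpolation and Truncation

Let $G=TJT^*=(\theta_i\theta_lk(z_i,z_l))_{i,l}$ be the weighted Gram matrix, with pseudoinverse $G^+$. Let $\Pi$ be its spectral projector for the eigenvalues of modulus greater than $\tau$. The weighted TSF estimate is $A_{\rm TSF}f=JT^*G^+\Pi Tf$.

**Theorem 8** *With the points and weights of Lemma 6, there is a subset of the points on which the interpolation operator $A$ is well defined and, for all $f\in\mathcal K$,*

$$\|f-Af\|_2\le Cn\,\eta(f),\qquad \|f-A_{\rm TSF}f\|_2\le C\,\eta(f).$$

*The constant is absolute.*

**Proof** We first bound an expansion in terms of its coefficients. Let $v=T^*\gamma$. By (8), $\|v\|^2\le|\gamma||Tv|\le\sqrt{3/2}\,|\gamma|[v]$. Applying (8) to $Jv$ gives

$$\tfrac12[v]^2\le|G\gamma|^2+\sqrt{3/2}\,\tau|\gamma|[v].$$

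Therefore

$$[JT^*\gamma]\le C\big(|G\gamma|+\tau|\gamma|\big). \tag{9}$$

Next we split the target. Put $h=(T^*T+\tau)^{-1}Jf$, $\beta=Th$ and $g=\tau Jh$, so that $f=JT^*\beta+g$. By (8) and the Cauchy–Schwarz inequality,

$$\tfrac12[h]^2\le(Jf,h)\le\eta(f)[h]/\tau .$$

Thus $\tau[h]\le2\eta(f)$, and another use of (8) gives

$$\tau|\beta|+|Tg|+[g]\le C\eta(f). \tag{10}$$

Both estimates have the form $JT^*\alpha$, with error $g+JT^*\gamma$ for $\gamma=\beta-\alpha$. By (9) and (10), it remains to bound $|G\gamma|+\tau|\gamma|$. Observe that $Tf=G\beta+Tg$.

For TSF we have $\gamma=(1-\Pi)\beta-G^+\Pi Tg$. Both $|G\gamma|$ and $\tau|\gamma|$ are then at most $\tau|\beta|+|Tg|$, which proves the second bound.

For interpolation, apply Lemma 7 to $H=G/\tau$ and take the nodes $z_i$ with $i\in I$. The weights affect neither the invertibility of the Gram matrix nor the interpolant. Now $\alpha$ is supported on $I$ and $(G\alpha)_I=(Tf)_I$. Hence $\gamma_{I'}=\beta_{I'}$ and $(G\gamma)_I=-(Tg)_I$. Lemma 7 yields

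$$|G\gamma|+\tau|\gamma|\le Cn\big(\tau|\beta|+|Tg|\big),$$

which proves the first bound. ■

**Corollary 9 (Exact order)** *Let $s>1/2$, and let $k$ range over the complex Hermitian kernels of Section 2 with $|\sigma_j|\le j^{-2s}$. Then*

$$\sup_k\ \inf_{\text{designs with at most }m\text{ nodes}}e(A)\ \asymp\ \min(1,m^{1-s}),$$

*whether or not $\Lambda$ is required to vanish. Weighted TSF on at most $m$ suitable nodes has error $O(m^{-s})$ for every such kernel. Every kernel in the class has a sequence of designs converging in $L^2$ on all of $\mathcal K$ if and only if $s\ge1$.*

**Proof** The kernel $4^{-2s}k_s$ belongs to the class, so Theorem 5 gives the negative statements.

The empty design has error at most 1, which also settles $m<C_0$. Otherwise apply Theorem 8 with $n=\lfloor m/C_0\rfloor$ and $\tau=n^{-2s}/(2s-1)$. This gives both upper bounds. For $s\ge1$ and fixed $f$, the interpolation error is $o(n\sqrt\tau)=o(1)$. ■

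## 5. Real Kernels

The kernel (1) is complex, so in real terms it describes regression with two outputs. Theorem 8 holds over both fields. For real scalar kernels we prove two weaker lower bounds.

### 5.1. A Loss in Interpolation

The first rests on the fact that every entry of a flat unit vector is small, a standard extremal case in skeleton approximation (Goreinov et al., 1997).

**Proposition 10** *For $s>1/2$ and each $m\ge1$, there is a real kernel with $|\sigma_j|\le j^{-2s}$ for which every design with $\Lambda=0$ and at most $m$ nodes has $e(A)\ge m^{1/2-s}/C$.*

**Proof** Put $n=2m$ and $\tau=n^{-2s}$. Let $\mu$ be uniform on $\mathcal X=\{o,a_1,\dots,a_n,b_1,\dots,b_n\}$. Let $k=|\mathcal X|L$, where the symmetric matrix $L$ has

$$L(o,a_i)=n^{-1/2},\qquad L(a_i,b_i)=\tau,$$

and is otherwise zero. Its nonzero eigenvalues are $\pm\sqrt{1+\tau^2}$, once each, and $\pm\tau$, $n-1$ times each. So $|\sigma_j|\le Cj^{-2s}$, and rescaling $k$ at the end removes the constant.

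Let $1_a$ be the indicator of $\{a_1,\dots,a_n\}$, and let $\delta_i$ be that of $a_i$. On functions supported on the $a_i$, the operator $L^2$ is $\tau^2$ plus the projector onto $1_a$. Hence both $\|1_a\|^2$ and $\|\delta_i\|^2$ are at most $1/(\tau|\mathcal X|)$.

The graph of $L$ is a tree and its diagonal vanishes. An invertible Gram matrix therefore requires a perfect matching of the nodes. So the nodes consist of pairs $\{a_i,b_i\}$, $i\in I$, and possibly one pair $\{o,a_l\}$ with $l\notin I$.

Without the last pair, the interpolant of $1_a$ is $\sum_{i\in I}\delta_i$. With it, the interpolant of $\delta_l$ is $1_a-\sum_{i\in I}\delta_i$. In both cases the error has modulus 1 at $m$ or more points. Thus $e(A)^2\ge m\tau$. ■

Taking $\tau=1/n$ in this proof gives $M\le5$ and $e(A)^2\ge1/2$. A bound on the Rademacher constant alone therefore gives no uniform interpolation rate, even for real kernels and optimal nodes.

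### 5.2. An Obstruction for All Designs

The inertia count has a real version on the sphere $S^3$ of unit quaternions. Let $e_1,e_2,e_3$ be the imaginary units of $\mathbb H=\mathbb R^4$. Let $E_a$ be left multiplication by $e_a$, and put $X_af(q)=\frac d{dt}f(qe^{te_a})|_{t=0}$.

These operators are real and skew. They satisfy $E_1E_2=-E_2E_1=E_3$ and $[X_1,X_2]=2X_3$, with their cyclic versions, and $\sum_aX_a^2$ is the Laplacian $\Delta$. So $R=\sum_aE_aX_a$ is symmetric and $R^2=-\Delta+2R$. The operator $D=R-1$ satisfies $D^2=1-\Delta$, and has eigenvalues $\pm(j+1)$ on the $\mathbb H$-valued spherical harmonics of degree $j$.

Regard $\mathbb H$-valued functions as real scalar functions on $\mathcal X=S^3\times\{1,2,3,4\}$, with the uniform measure. Let $k$ be the kernel of $D^{-5}$. The squares of an orthonormal basis in degree $j$ sum to $4(j+1)^2$ at every point, so the series for $k$ and $\bar k$ converge uniformly.

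In this subsection $f_j$ denotes the component of degree $j$, and $\|f\|_{H^r}^2=\sum_j(j+1)^{2r}\|f_j\|_2^2$. The strong norm of $\mathcal K$ is that of $H^{5/2}$.

**Theorem 11** *For every design for this continuous real kernel, there is a nonzero $f\in H^{7/2}$ with*

$$\|f-Af\|_{H^{5/2}}\ge\|f\|_{H^{7/2}}/C .$$

*Consequently, no sequence of designs converges in the strong topology for all $f\in\mathcal K$.*

**Proof** We work with four targets at once, that is, with functions $S^3\to\mathbb H\otimes_{\mathbb R}\mathbb H$. Let $W_j$ be the space of those of degree $j$. Let $D_0=D\otimes1$, and let $u(q)$ be left multiplication by $q$ in the second factor. The matrix $u(q)$ is orthogonal, and the product rule gives

$$D_1:=u^{-1}D_0u=D_0+S,\qquad S=\sum_aE_a\otimes E_a .$$

Both $D_0$ and $D_1$ preserve each $W_j$ and are invertible there.

The matrix $S$ is symmetric and traceless, and $S^2=3+2S$. Its eigenvalues are therefore $3$ and $-1$, and both occur. For $j\ge1$, it follows that $D_1$ is positive definite on the positive spectral subspace of $D_0$ in $W_j$. On $W_0$ we have $D_0=-1$, whereas $D_1$ has the eigenvalue 2. Thus on every space $W=W_0\oplus\dots\oplus W_{j_0}$, the operator $D_1$ has strictly more positive eigenvalues than $D_0$.

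Let $P_t=(1-t)D_0^5+tD_1^5$. On $W_j$ we have $\|P_t-P_0\|\le C(j+1)^4$. Choose $j_0$ so that $\|P_t^{-1}\|\le2(j+1)^{-5}$ on $W_j$ for all $j>j_0$ and $t\in[0,1]$.

Let $T_j$ and $T_W$ evaluate the four targets at the nodes, on $W_j$ and $W$ respectively, with adjoints taken in $L^2$. For a fixed design, $\|T_j\|=O(j+1)$. Hence

$$B_t=\begin{pmatrix}\Lambda\otimes1+\sum_{j>j_0}T_jP_t^{-1}T_j^*&T_W\\ T_W^*&-P_t|_W\end{pmatrix}$$

is a continuous family of symmetric matrices. For $t\in\{0,1\}$ it is congruent to $(K_t+\Lambda\otimes1)\oplus(-P_t|_W)$, where $K_t$ is the block Gram matrix of the continuous kernel of $P_t^{-1}$.

We have $K_0=K\otimes1$ and $P_1^{-1}=u^{-1}P_0^{-1}u$. So $K_1=U^\top K_0U$, where $U$ is block diagonal and its blocks are the values of $u$ at the nodes. Since $U$ commutes with $\Lambda\otimes1$, the first summands at $t=0$ and $t=1$ have equal inertia. The second summands do not. Hence some $B_t$ has a null vector $(c,z)\ne0$. Put

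$$\psi=z+\sum_{j>j_0}P_t^{-1}T_j^*c,\qquad f=\psi-\sum_{j\ge0}P_0^{-1}T_j^*c .$$

The terms have $L^2$ norm $O(j^{-4})$, so both series converge uniformly and in $H^{5/2}$.

The two block rows of $B_t$ show that $\psi$ has node values $-(\Lambda\otimes1)c$ and that $P_t\psi_j=T_j^*c$ for every $j$. So $f$ has node values $-((K+\Lambda)\otimes1)c$, and $f-Af=\psi$ in each of the four components. Moreover,

$$f_j=P_0^{-1}(P_0-P_t)\psi_j,\qquad\text{so}\qquad\|f\|_{H^{7/2}}\le C\|\psi\|_{H^{5/2}} .$$

As in Lemma 3, $\psi=0$ would force $z=0$, $f=0$ and $c=0$. Thus $f\neq0$, and one of its nonzero components satisfies the required inequality.

The unit ball of $H^{7/2}$ is compact in $\mathcal K$, so the last claim follows as in Theorem 5. ■

## 6. Conclusion

For complex Hermitian kernels with $|\sigma_j|\le j^{-2s}$, the best design recovers the unit ball of the spectral RKKS with worst-case error of order $\min(1,m^{1-s})$. Weighted spectral truncation recovers the same ball, within the span of the sections, at order $m^{-s}$. Replacing the stabilized system, as Ong et al. did, can therefore achieve something that no advance tuning of nodes and parameters can.

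Our lower bounds do not cover designs that depend on the labels. For real scalar kernels, the worst-case interpolation error lies between the orders $m^{1/2-s}$ and $\min(1,m^{1-s})$, and we have not determined its exact order.
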